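# Nesterov Trajectories Are Almost Never Eventually Locally Minimizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morteza and Wright asked for which objectives the trajectories of Nesterov's ODE eventually become local minimizers of their action, and they settled the case $f(x)=\frac1p\|x\|^p$. We answer the question for all nonconstant real-analytic convex objectives with a minimizer and a Lipschitz gradient: the starting points with this property form a set of measure zero. The same holds for the damping $r/t$ whenever $3<r\le 9$, with no Lipschitz assumption, and it fails for every $r>9$. For the standard damping $r=3$, an exceptional objective with a unique minimizer is either a radial quartic or has a quartic Taylor term whose Hessian is singular at a nonzero point. The second alternative occurs, for example for the fourth power of the Schatten 4-norm.

## 1 Introduction

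The accelerated method of Nesterov (1983) minimizes a convex function $f:\mathbb R^n\to\mathbb R$. Its continuous-time model, due to Su et al. (2016), is the case $r=3$ of
$$\ddot X+\frac rt\dot X+\nabla f(X)=0,\qquad X(0)=x,\quad \dot X(0)=0. \tag{1}$$
The accelerated rate $O(t^{-2})$ holds for all $r\ge3$. Wibisono et al. (2016) identified (1) as the Euler–Lagrange equation of the action
$$\mathcal L(\gamma)=\int_{t_1}^{t_2}t^r\Big(\tfrac12\|\dot\gamma\|^2-f(\gamma)\Big)\,dt ,$$
and Jordan (2018) discussed the idea that accelerated paths are optimal for it. Zhang et al. (2021) showed that they are saddle points on long intervals when $f$ is quadratic. They also suggested that minimality should hold at late times if the curvature vanishes at the minimizer. Morteza and Wright (2026) made this notion precise.

**Definition.** A trajectory $X$ is *eventually locally minimizing* if there is $T_0$ such that, whenever $T_0<t_1<t_2$, the restriction $X|_{[t_1,t_2]}$ is an $H^1$-local minimizer of $\mathcal L$ among curves with the same endpoints. We write $E_r(f)$ for the set of starting points of such trajectories.

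They proved that, for $r=3$ and $f=\frac1p\|x\|^p$ with $p\ge2$, nonconstant trajectories have this property exactly when $p=4$. Their general question can be put as follows.

> *For which objectives is $E_r(f)$ large?*

We show that it is almost always small. Let $f$ be convex, real-analytic and nonconstant, with a minimizer.

- **Theorem 5.1.** The set $E_r(f)$ has measure zero if $3<r\le9$. It also has measure zero if $r=3$ and $\nabla f$ is Lipschitz. The bound $r\le 9$ is sharp.
- **Theorem 6.1.** Suppose that $r=3$, the minimizer is unique, and $E_3(f)$ has positive measure. Then $f$ is a radial quartic, or the Hessian of its quartic Taylor term is singular at a nonzero point. If $f$ is a polynomial with positive definite leading form, then it is a quartic form.

These conclusions hold for each individual objective. We assume no symmetry of $f$, and $T_0$ may depend on the starting point in any way. The second theorem gives a complete classification of planar polynomials with positive definite leading form (Corollary 6.5). We do not classify the exceptional objectives in general, and Proposition 7.1 shows that they form a rich family.

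For integer $r$, equation (1) describes radial solutions of $\Delta U+\nabla f(U)=0$ in $\mathbb R^{r+1}$, and several of our tools come from that setting. Farina (2007) classified the radial Lane–Emden solutions that are stable outside a compact set. Our decay estimate adapts the test functions of Cabré and Capella (2004) and Villegas (2014), which Fazly (2014) applied to systems. Those papers estimate individual solutions, whereas we study the size of the set of all of them. Risler (2023) proved discreteness of the decaying radial solutions for generic potentials, in a different regime where the limiting equilibrium is nondegenerate. Section 6 uses a bubble decomposition in the sense of Struwe (1984), with an interaction expansion in the spirit of Bahri and Coron (1988) and Turaev and Shilnikov (1989).

Section 2 collects preliminaries, and Section 3 shows that eventual local minimality is equivalent to fast decay. Section 4 shows that positive measure forces a global family of trajectories of equal action. Sections 5 and 6 prove the two theorems. Section 7 gives examples and the PDE interpretation, and Appendix A contains one deferred proof.

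## 2 Nesterov Flow and Its Second Variation

Let $f$ be convex, real-analytic and nonconstant, with a minimizer at $0$. If $f$ is constant on a segment, then it is constant on the whole line through it. Hence $V=\operatorname{argmin}f$ is a subspace, and by convexity $f$ is invariant under translation by $V$. Both (1) and $\mathcal L$ split along $V\oplus V^\perp$, so $E_r(f)=V\times E_r(f|_{V^\perp})$. We may therefore assume
$$f\text{ is convex and real-analytic},\qquad f(0)=0,\qquad f(x)>0\ \text{ for }x\ne0. \tag{H}$$

The solution $X(t;x)$ of (1) is unique and global (Morteza and Wright, 2026, Lemmas 2.2 and 2.3, whose proofs apply to any $r>0$). The contraction argument used there also works for complex data. Thus $X(t;x)$ is analytic in $x$ and in any analytic parameter of $f$. For small $t$, the map $x\mapsto X(t;x)$ is $C^1$-close to the identity on a given compact set. It follows that $x\mapsto (X(T;x),\dot X(T;x))$ is an injective immersion for every $T>0$.

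The second variation along $X$ is
$$Q[h]=\int t^r\big(\|\dot h\|^2-\langle\nabla^2f(X)h,h\rangle\big)\,dt .$$
Call $X$ *stable at infinity* if $Q[h]\ge0$ for all $h\in H^1$ with compact support in some fixed half-line $(T_0,\infty)$. Every eventually locally minimizing trajectory is stable at infinity. In the other direction we have the following criterion.

**Lemma 2.1.** *If $\limsup_{t\to\infty} t^2\|\nabla^2f(X(t))\|<(r-1)^2/4$, then $X$ is eventually locally minimizing.*

*Proof.* Hardy's inequality $\int t^r\|\dot h\|^2\ge\frac{(r-1)^2}4\int t^{r-2}\|h\|^2$ makes $Q$ coercive on every late compact interval. By Taylor's formula, coercivity implies local minimality (Morteza and Wright, 2026, Lemma 3.5). ∎

The next estimates are standard (Su et al., 2016; Attouch et al., 2018).

**Lemma 2.2.** *Assume (H) and $r\ge3$. Then $f(X)=O(t^{-2})$, $X\to0$ and $\dot X=O(t^{-1})$. If $r>3$, then also $\int_0^\infty t\|\dot X\|^2dt<\infty$.*

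*Proof.* By convexity,
$$\frac d{dt}\Big(t^2f(X)+\tfrac12\|t\dot X+(r-1)X\|^2\Big)=2tf(X)-(r-1)t\langle\nabla f(X),X\rangle\le-(r-3)\,tf(X).$$
Since $f$ is coercive, this gives the first three claims. For $r>3$ it also gives $\int tf(X)\,dt<\infty$. Now integrate the identity $\frac d{dt}\big[t^2(\frac12\|\dot X\|^2+f(X))\big]=2tf(X)-(r-1)t\|\dot X\|^2$. ∎

## 3 Eventual Local Minimality and Fast Decay

We call a trajectory *fast* if the limit $b=\lim_{t\to\infty}t^{r-1}X(t)$ exists in $\mathbb R^n$.

**Proposition 3.1.** *Assume (H) and $3\le r\le9$. If $\nabla^2f(0)\neq0$, then $E_r(f)$ is empty. If $\nabla^2f(0)=0$, then $f=O(\|x\|^4)$ near $0$, and the following are equivalent:*

1. *$X$ is eventually locally minimizing;*
2. *$X$ is stable at infinity;*
3. *$X$ is fast.*

*Proof.* Suppose that $\langle\nabla^2f(0)e,e\rangle=\lambda>0$ for a unit vector $e$. Choose $\phi\in C_c^\infty(\mathbb R)$ with $\int\dot\phi^2<\lambda\int\phi^2$. Since $X\to0$, we have $Q[\phi(\cdot-T)e]<0$ for all large $T$. This proves the first claim.

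Now let $\nabla^2f(0)=0$. The cubic Taylor term vanishes because $f\ge0$. Thus $\nabla f=O(\|x\|^3)$ and $\nabla^2f=O(\|x\|^2)$, and Lemma 2.1 shows that 3 implies 1. It remains to show that 2 implies 3.

Put $v=\dot X$. Differentiating (1) gives $\frac{d}{dt}(t^r\dot v)+t^r\nabla^2f(X)v=rt^{r-2}v$. Multiply by $\eta^2v$, where $\eta$ is Lipschitz with compact support in $(T_0,\infty)$, and integrate by parts. We obtain
$$0\le Q[\eta v]=\int t^{r-2}\|v\|^2\big((t\dot\eta)^2-r\eta^2\big)\,dt. \tag{2}$$
Fix $T>T_0$ and let $S>2T$. Let $\eta$ vanish for $t\le T$ and be linear on $[T,2T]$, with
$$\eta=t^{3/2}\ \text{ on }[2T,S],\qquad \eta=S^{3/2}(t/S)^{-\sqrt r}\ \text{ on }[S,\infty).$$
Lemma 2.2 gives $\int^\infty t^{r-2-2\sqrt r}\|v\|^2dt<\infty$. Indeed, the exponent is less than $1$ for $r<9$ and equals $1$ for $r=9$. We may therefore cut $\eta$ off on $[R,2R]$ and let $R\to\infty$, so (2) holds for this $\eta$.

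The integrand in (2) vanishes on $[S,\infty)$. Hence
$$\Big(r-\frac94\Big)\int_{2T}^St^{r+1}\|v\|^2dt\le C,$$
with $C$ independent of $S$. Since $X\to0$, the Cauchy–Schwarz inequality gives $X=O(t^{-r/2})$. Therefore $\frac{d}{dt}(t^r\dot X)=-t^r\nabla f(X)=O(t^{-r/2})$ is integrable. So $t^r\dot X$ converges, and $X$ is fast. ∎

**Lemma 3.2 (Pohozaev identities).** *If $\nabla^2f(0)=0$ and $X$ is fast, then*
$$\int_0^\infty t^r\|\dot X\|^2dt=\int_0^\infty t^r\langle\nabla f(X),X\rangle\,dt=\frac{2(r+1)}{r-1}\int_0^\infty t^rf(X)\,dt. \tag{3}$$

*Proof.* Integrate the derivatives of $t^r\langle X,\dot X\rangle$ and of $t^{r+1}(\frac12\|\dot X\|^2+f(X))$. The boundary terms vanish because $X=O(t^{1-r})$ and $\dot X=O(t^{-r})$. ∎

## 4 Open Families of Fast Trajectories

In this section we assume (H), $3\le r\le9$ and $\nabla^2f(0)=0$. A fast solution with coefficient $b$ satisfies
$$Y(t)=bt^{1-r}-\frac1{r-1}\int_t^\infty(t^{1-r}-\tau^{1-r})\,\tau^r\,\nabla f(Y(\tau))\,d\tau. \tag{4}$$
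Let $b$ range over a complex ball of radius $B$, and use the norm $\sup_{t\ge T}t^{r-1}\|Y(t)\|$. For large $T$, the right side of (4) is a contraction on the ball of radius $2B$, with constant $O(B^2T^{4-2r})$.

Thus each $b$ determines a unique solution $Y(t;b)$ near $t=\infty$. It is analytic in $b$, and $Y(t;0)=0$. Moreover, $t^{r-1}Y\to b$ and $t^r\dot Y\to(1-r)b$ locally uniformly, together with all derivatives in $b$.

Call a set *negligible* if it lies in a countable union of zero sets of nonzero analytic functions, each defined on a ball. Negligible sets are meagre and have Lebesgue measure zero.

**Proposition 4.1.** *Suppose that $E_r(f)$ is not negligible. Then there is a nonempty connected open set $U\subset E_r(f)$ with the following properties.*

1. *The coefficient $b(x)$ is an analytic local diffeomorphism on $U$, and its graph is closed in $\mathbb R^{2n}$.*
2. *The quantity $D=\int_0^\infty t^r\|\dot X\|^2dt$ is a positive constant on $U$. The action on $(0,\infty)$ equals $D/(r+1)$, and*
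$$\|X(t;x)\|\le\sqrt{D/(r-1)}\;t^{(1-r)/2}\qquad(x\in U,\ t>0). \tag{5}$$
3. *The set $U$ is unbounded, and $b$ is unbounded on some bounded subset of $U$.*

*Proof.* Consider the closed set
$$\mathcal M=\{(x,b):X(t;x)=Y(t;b)\text{ for large }t\}.$$
By Proposition 3.1, it projects bijectively onto $E_r(f)$.

Fix $(x_0,b_0)\in\mathcal M$. For large $T$, the map $b\mapsto Y(T;b)$ is a diffeomorphism near $b_0$. On a ball around $x_0$, define analytic maps $\beta$ and $g$ by
$$Y(T;\beta(x))=X(T;x),\qquad g(x)=\dot X(T;x)-\dot Y(T;\beta(x)).$$
Near $(x_0,b_0)$ we have $\mathcal M=\{(x,\beta(x)):g(x)=0\}$. Countably many such charts cover $\mathcal M$, so $g\equiv0$ in at least one of them.

The points of $\mathcal M$ that have a chart with $g\equiv0$ form an open subset of $\mathcal M$. This subset is also closed, by the identity theorem. Take one of its components, and let $U$ be the projection of that component to the $x$-space. The component is the graph of $b$ over $U$, and it is closed. Locally, the immersion $x\mapsto(X(T;x),\dot X(T;x))$ factors through $b(x)$. Hence $b$ is a local diffeomorphism, which proves 1.

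Let $J$ be a directional derivative of $X$ with respect to $x\in U$. Then $J=O(t^{1-r})$ and $\dot J=O(t^{-r})$, locally uniformly in $x$. The corresponding derivative of the action is $[t^r\langle\dot X,J\rangle]_0^\infty=0$, so the action is constant on $U$. By (3), it equals $D/(r+1)$. We have $D>0$ because $U$ contains nonzero points. The Cauchy–Schwarz inequality gives (5), which proves 2.

The zero trajectory has zero action, so $0\notin U$ and $0\notin b(U)$. If $U$ were bounded, then closedness of the graph would make the open set $b(U)$ closed. This would force $b(U)=\mathbb R^n$, which is impossible. Likewise, if $b$ were bounded on every bounded subset of $U$, then $U$ would be closed and equal to $\mathbb R^n$. This proves 3. ∎

## 5 Eventual Local Minimality for Analytic Objectives

**Theorem 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, real-analytic and nonconstant, and suppose that it attains its minimum. Then $E_r(f)$ is negligible in each of the following cases:*

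- *$3<r\le9$;*
- *$r=3$ and $\|\nabla f(x)\|=o(\|x\|^3)$ as $\|x\|\to\infty$, which holds in particular if $\nabla f$ is Lipschitz;*
- *$r=3$ and $f-\min f$ vanishes to order greater than four at a minimizer.*

*For every $r>9$ there is such an $f$, with Lipschitz gradient, for which $E_r(f)=\mathbb R^n$.*

*Proof.* By Section 2 and Proposition 3.1, we may assume (H) and $\nabla^2f(0)=0$ in the three listed cases. Suppose that $E_r(f)$ is not negligible, and let $U$ be as in Proposition 4.1.

**Case $r>3$, or $r=3$ and $f=O(\|x\|^5)$.** By (5), there are $C,\kappa>0$ such that
$$\|\nabla f(X(t))\|\le Ct^{-2-\kappa}\|X(t)\|\qquad(x\in U,\ t\ge1).$$
One can take $\kappa=r-3$ in the first situation and $\kappa=1$ in the second. Put $M=\sup_{t\ge T}t^{r-1}\|X(t)\|$, which is finite because $X$ is fast. For $t\ge T\ge 1$,
$$t^r\|\dot X(t)\|\le T^r\|\dot X(T)\|+\int_T^\infty\tau^r\|\nabla f(X)\|\,d\tau\le T^r\|\dot X(T)\|+\frac{C}{\kappa}T^{-\kappa}M .$$
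Integrating $\dot X$ from $t$ to $\infty$ shows that $(r-1)M$ obeys the same bound. Fix $T$, independently of $x$, so that $CT^{-\kappa}\le\kappa$. Then $\|b(x)\|\le M\le T^r\|\dot X(T;x)\|$. Thus $b$ is bounded on bounded subsets of $U$, contradicting Proposition 4.1.

**Case $r=3$ and $\nabla f=o(\|x\|^3)$.** Since $U$ is unbounded, we can let $M=\|x\|\to\infty$ with $x\in U$. As long as $\|X\|\le2M$, integrating (1) twice gives
$$\|X(t)-x\|\le\frac{t^2}8\sup_{\|y\|\le2M}\|\nabla f(y)\|=t^2\,o(M^3).$$
At $t=\sqrt{2D}/M$ we therefore have $\|X(t)\|=(1+o(1))M$. But (5) gives $\|X(t)\|\le M/2$ at this time, a contradiction.

**Case $r>9$.** For a large even integer $p$, put
$$f(x)=G(\|x\|),\qquad G(\rho)=\tfrac12(1+\rho^p)^{2/p}-\tfrac12 .$$
This function satisfies (H) and has a bounded Hessian. Each trajectory has the form $X=\rho(t)e$ for a unit vector $e$. Set
$$k=\frac2{p-2},\qquad \omega=k(r-1-k),\qquad s=\log t,\qquad z=t^k\rho,\qquad W(s,z)=e^{kps}G(e^{-ks}z).$$
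Then $z''+(r-1-2k)z'-\omega z+\partial_zW=0$. Lemma 2.2 gives $\rho^p=O(e^{-2s})$. Along the trajectory, it follows that $W$ is comparable to $z^p$ and that $\partial_sW=O(e^{-2s})W$. The energy $H=\frac12z'^2-\frac\omega2z^2+W$ is thus bounded below and satisfies
$$H'\le-(r-1-2k)z'^2+Ce^{-2s}(H+C).$$
By Gronwall's inequality, $z$ and $z'$ are bounded and $z'$ is square integrable near $+\infty$. Since $z''$ is bounded, $z'\to0$. Integrating the equation over unit intervals shows that every limit point of $z$ satisfies $z^{p-1}=\omega z$. Consequently,
$$\limsup_{t\to\infty}t^2\|\nabla^2f(X)\|\le(p-1)\omega .$$
As $p\to\infty$, the right side tends to $2(r-1)$. This is less than $(r-1)^2/4$ precisely because $r>9$. For large $p$, Lemma 2.1 therefore applies to every trajectory. ∎

**Remark 1.** Analyticity cannot be replaced by smoothness. Take a smooth convex function with Lipschitz gradient that equals $\frac14\|x\|^4$ on the unit ball. Its set $E_3(f)$ contains that ball. The negligible set can also be uncountable, since $E_3(x_1^4+x_2^6)$ contains the $x_1$-axis.

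**Remark 2.** Assume (H) and $\nabla^2f(0)=0$. If $t\|X(t)\|\to0$, then Lemma 2.1 applies. In the three cases of Theorem 5.1 we therefore obtain a lower bound on the convergence rate: $\limsup_{t\to\infty}t\|X(t)\|>0$ for almost every starting point.

## 6 Objectives with a Quartic Minimum

We now fix $r=3$ and impose no growth condition.

**Theorem 6.1.** *Assume (H), and suppose that $E_3(f)$ is not negligible. Then $f=F+O(\|x\|^5)$ for a nonzero convex quartic form $F$, and the following hold.*

1. *Either $f=c\|x\|^4$, or there are nonzero vectors $u,v$ with $\nabla^2F(u)v=0$. If $f=F$, these vectors can be taken orthogonal.*
2. *If $f$ is a polynomial whose leading form is positive away from $0$, then $f=F$.*

The first assertion follows from Proposition 3.1 and Theorem 5.1. Let $U$ and $D$ be as in Proposition 4.1. Put
$$f^\mu(z)=\mu^{-4}f(\mu z),\qquad f^0=F .$$
This family is analytic in $(\mu,z)$, including at $\mu=0$. The function $z(s)=e^sX(e^s)$ solves
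$$z''=z-\nabla f^{\mu e^{-s}}(z) \tag{6}$$
with $\mu=1$, and $z(\sigma+\cdot)$ solves (6) with $\mu=e^{-\sigma}$. The associated action is
$$\mathcal A[z]=\int\Big(\tfrac12\|z'\|^2+\tfrac12\|z\|^2-f^{\mu e^{-s}}(z)\Big)ds .$$
For $x\in U$ we have $\|z\|_{H^1(\mathbb R)}^2=D$ and $\mathcal A[z]=D/4$.

### 6.1 Bubble Towers

A sequence of such solutions can split into bumps separated by long stretches, called *necks*, on which $z$ is small. The next lemma computes the action of a neck. Its essential feature is a resonant term whose sign is fixed by convexity. The proof is in Appendix A.

**Lemma 6.2 (Necks).** *There is $\delta>0$ such that the following hold for $(p,q,\mu)$ in a neighborhood of $\{\|p\|,\|q\|,|\mu|\le\delta\}$. Here "small" means bounded by $C\delta$, for a fixed $C\ge1$.*

1. *Equation (6) has a unique small solution on $[0,\infty)$ with $z(0)=p$. Its action and the limit $a(p,\mu)=\lim_{s\to\infty} e^sz(s)$ are analytic, and $a(p,\mu)\ne0$ if $p\neq0$.*
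2. *For large $L$, equation (6) has a unique small solution on $[0,L]$ with $z(0)=p$ and $z(L)=q$. Put $\epsilon=e^{-L}$, $u=a(p,\mu)$ and $v=a(q,0)$. The action of this solution is*
$$S=S_0+\epsilon S_1-\tfrac12\epsilon^2L\,\langle\nabla^2F(u)v,v\rangle+O(\epsilon^2), \tag{7}$$
*where $S_0$ and $S_1$ are analytic functions of $(p,q,\mu)$. The first derivatives of the remainder in $p,q,\mu,L$ are also $O(\epsilon^2)$. At $s=L/2$,*
$$z=\sqrt\epsilon\,(v+u)+O(\epsilon),\qquad z'=\sqrt\epsilon\,(v-u)+O(\epsilon). \tag{8}$$

The following lemma will show that analytic terms cannot cancel the resonant ones.

**Lemma 6.3.** *Let $G(y,\epsilon)$ be real-analytic near $(y_*,0)$, where $\epsilon\in\mathbb R^N$. There is no sequence converging to $(y_*,0)$ along which all $\epsilon_j>0$, $G>0$, and*
$$\frac{\|\epsilon\|^2}G\to0,\qquad\|\nabla_yG\|\le CG,\qquad\frac{\epsilon_j\partial_{\epsilon_j}G}G\to\omega_j^*\ge0,\qquad\sum_j\omega^*_j=2 .$$

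*Proof.* We use the curve selection lemma (Łojasiewicz, 1965): every point in the closure of a semianalytic set is the initial point of an analytic arc $\zeta\in[0,1)$ that lies in the set for $\zeta>0$.

Suppose that such a sequence exists. Consider the set of $(y,\epsilon,\lambda,\omega)$ satisfying
$$\epsilon_j>0,\quad G>0,\quad\|\nabla_yG\|^2\le C^2G^2,\quad\lambda G=\|\epsilon\|^2,\quad\omega_jG=\epsilon_j\partial_{\epsilon_j}G .$$
Its closure contains $(y_*,0,0,\omega^*)$. Along an arc issuing from this point, let $\gamma$ and $m_j$ be the orders of vanishing of $G$ and $\epsilon_j$. Since $\lambda\to0$, we have $\gamma<2\min_jm_j$. On the other hand,
$$\gamma=\lim_{\zeta\to0}\zeta\frac{d}{d\zeta}\log G=\sum_j\omega_j^*m_j\ge2\min_jm_j ,$$
because the $y$-derivatives contribute only $O(\zeta)$. This is a contradiction. ∎

**Proposition 6.4.** *Suppose that $\|x_k\|\,\|b(x_k)\|\to\infty$ for a bounded sequence $x_k\in U$. Then there are nonzero $u,v$ with $\nabla^2F(u)v=0$. If $f=F$, they can be taken orthogonal.*

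*Proof.* We pass to subsequences freely.

**Step 1: decomposition.** Let $z_k$ correspond to $x_k$, and put $\mu_k=\|x_k\|$ and $s_k^0=-\log\mu_k$. We may assume that $\mu_k\to\mu_*\ge0$ and $x_k/\mu_k\to\theta_*$. Then
$$z_k(s_k^0+s)=e^sX^{\mu_k}(e^s;x_k/\mu_k),$$
where $X^\mu$ denotes the trajectory for the objective $f^\mu$. These functions are uniformly $O(e^s)$ for $s\le0$. They converge locally to a nonzero solution $w_0\in H^1(\mathbb R)$ of (6) with $\mu=\mu_*$.

If $\sigma_k-s_k^0\to\infty$, a subsequence of $z_k(\sigma_k+\cdot)$ converges in $C^1_{\rm loc}$ to an $H^1$ solution $w$ of (6) with $\mu=0$. Such a solution satisfies $\|w\|_{H^1}^2=4\int F(w)\le C\|w\|_{H^1}^4$. The nonzero ones therefore have $H^1$ norms bounded away from zero.

Since $\|z_k\|^2_{H^1}=D$, there is a maximal $N$, over all subsequences, for which there are centers $s_k^0<\dots<s_k^N$ with diverging gaps and nonzero limits $w_0,\dots,w_N$. By maximality, for $R$ large and then $k$ large,
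$$\|z_k\|\le\delta\quad\text{outside the blocks }[s_k^j-R,\,s_k^j+R].$$
We also require $\mu_ke^{-R}\le\delta$. If $N=0$, Lemma 6.2 shows that $\mu_kb(x_k)$ is bounded, contrary to assumption. Hence $N\ge1$.

**Step 2: reduction to finitely many variables.** Divide each block into equal cells, so short that the linearized Dirichlet problem along $w_j$ is nondegenerate on each cell. Treat the centers $s^j$ as variables, and put
$$\mu=e^{-s^0},\qquad L_j=s^j-s^{j-1}-2R,\qquad\epsilon_j=e^{-L_j}\qquad(1\le j\le N).$$
Let $y$ consist of $\mu$ and the values of a curve at all cell endpoints. The data $(y_k,\epsilon_k)$ of $z_k$ converge to a point $(y_*,0)$.

For nearby data, join the prescribed values by solutions as follows.

- On the cells, use the implicit function theorem.
- On the necks and on the right half-line, use Lemma 6.2.
- On the left half-line, use the map $\theta\mapsto X^\mu(e^{-R};\theta)$, which is an analytic diffeomorphism near $\theta_*$ when $R$ is large.

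Let $\mathcal R(y,\epsilon)$ be the total action of this broken solution. The parameter in (6) equals $\mu e^{-2jR}\epsilon_1\cdots\epsilon_j$ on block $j$, and it equals $\mu e^{-(2j-1)R}\epsilon_1\cdots\epsilon_{j-1}$ on neck $j$. Both expressions are polynomial in $(\mu,\epsilon)$. Therefore (7) gives
$$\mathcal R=\mathcal R_0-\sum_{j=1}^N\Gamma_j+O(\|\epsilon\|^2),\qquad\Gamma_j=\epsilon_j^2L_jc_j,\qquad c_j=\tfrac12\langle\nabla^2F(u_j)v_j,v_j\rangle . \tag{9}$$
Here $\mathcal R_0,u_j,v_j$ are analytic in a full neighborhood of $(y_*,0)$. The remainder is still $O(\|\epsilon\|^2)$ after applying $\nabla_y$ or $\epsilon_i\partial_{\epsilon_i}$.

At $(y_k,\epsilon_k)$ the broken solution is $z_k$ itself. Thus $\mathcal R=D/4$. The derivatives of $\mathcal R$ with respect to the endpoint values vanish, since they are the jumps of $z_k'$. If we move the centers and read off the new endpoint values from $z_k$, the action remains $D/4$. So the derivatives with respect to the centers vanish as well. Altogether,
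$$\mathcal R=D/4,\qquad\nabla_y\mathcal R=0,\qquad\partial_{\epsilon_j}\mathcal R=0\qquad\text{at }(y_k,\epsilon_k). \tag{10}$$

**Step 3: the resonant terms.** The uniqueness in Lemma 6.2 gives $w_{j-1}(R)\ne0$. Applied in reversed time, it also gives $w_j(-R)\neq0$ for $j\ge1$. Hence $u_j$ and $v_j$ have nonzero limits. By convexity, each $c_j$ has a nonnegative limit.

Suppose that all these limits are positive. Put $\Gamma=\sum_j\Gamma_j$ and $G=\mathcal R_0-D/4$. Since $L_j\to\infty$, we have $\|\epsilon\|^2=o(\Gamma)$. From (9) and (10),
$$G=(1+o(1))\Gamma,\qquad\nabla_yG=O(\Gamma),\qquad\epsilon_i\partial_{\epsilon_i}G=2\Gamma_i+o(\Gamma).$$
The last relation uses $\epsilon_i\partial_{\epsilon_i}c_j=O(\epsilon_i)$. Along a subsequence, the ratios $2\Gamma_i/\Gamma$ converge to nonnegative numbers with sum $2$. This contradicts Lemma 6.3.

Thus some $c_j$ tends to zero. Since $\nabla^2F$ is positive semidefinite, the limits $u,v$ of $u_j,v_j$ satisfy $\nabla^2F(u)v=0$.

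Finally, if $f=F$, then $\frac12\|z_k'\|^2-\frac12\|z_k\|^2+F(z_k)$ is conserved and equals zero. Evaluating it at the middle of neck $j$ and using (8) gives $\langle u,v\rangle=0$. ∎

### 6.2 Proof of Theorem 6.1

**Part 1.** By Proposition 6.4, we may assume that $\|x\|\,\|b(x)\|$ is bounded on bounded subsets of $U$. We show that $f=c\|x\|^4$.

The graph of $b$ is closed, so $U$ is relatively closed in $\mathbb R^n\setminus\{0\}$. It is therefore all of $\mathbb R^n\setminus\{0\}$, or a half-line if $n=1$.

Fix a unit vector $\theta\in U$. The trajectory $X^\mu(t;\theta)=\mu^{-1}X(t/\mu;\mu\theta)$ has coefficient $\mu b(\mu\theta)$, which is bounded for $0<\mu\le1$. The contraction (4) is uniform in $\mu$, so
$$\|X^\mu\|\le C(1+t)^{-2},\qquad\|\dot X^\mu\|\le C(1+t)^{-3}.$$
Letting $\mu\to0$, we find that the trajectory $X^0(t;\theta)$ of $F$ tends to zero and satisfies $\int t^3\|\dot X^0\|^2dt=D$. In particular $F(\theta)>0$, since otherwise $X^0$ would be constant.

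If $\theta$ is a critical point of $F$ on the unit sphere, then $\nabla F(\theta)=4F(\theta)\theta$, and
$$X^0(t;\theta)=\frac{\theta}{1+F(\theta)t^2/2}. \tag{11}$$
For this curve, $\int t^3\|\dot X^0\|^2dt$ is a universal constant divided by $F(\theta)$. The maximum and minimum of $F$ on the sphere must therefore agree. Hence $F=c\|x\|^4$, which is automatic when $n=1$. Formula (11) now holds for every unit vector $\theta$.

Suppose that $f\ne F$, and let $f_m$ be the first nonzero Taylor term of degree $m>4$. Applying (3) to $f^\mu$ gives
$$0=\int_0^\infty t^3\big(\langle\nabla f^\mu(X^\mu),X^\mu\rangle-4f^\mu(X^\mu)\big)dt=(m-4)\mu^{m-4}\Big(\int_0^\infty t^3f_m(X^\mu)\,dt+O(\mu)\Big).$$
Divide by $\mu^{m-4}$ and let $\mu\to0$. By (11), $f_m(\theta)=0$ for every unit vector $\theta\in U$. Thus $f_m=0$, a contradiction.

**Part 2.** For $x\in U$, consider the Schrödinger operator
$$\mathcal H_x=-\frac{d^2}{ds^2}+I-e^{2s}\nabla^2f(X(e^s;x))\quad\text{on }L^2(\mathbb R;\mathbb R^n).$$
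It represents $Q$ under the substitution $h\mapsto e^sh(e^s)$ (Morteza and Wright, 2026, Proposition 4.1). The last term decays exponentially at both ends and depends continuously on $x$ in the supremum norm. So the spectrum below $1$ is discrete and varies continuously with $x$.

The solutions of $\mathcal H_x\psi=0$ that decay at $-\infty$ form an $n$-dimensional space. The functions $e^s\partial_{x_i}X(e^s;x)$ span this space, and they also decay at $+\infty$. Hence the kernel has dimension exactly $n$ throughout $U$. It follows that the number $\nu$ of negative eigenvalues is constant on $U$.

Suppose that $f$ has degree $m>4$, with leading form $f_m$. Since $U$ is unbounded, we can choose $x_k\in U$ with $M_k=\|x_k\|\to\infty$. The curves
$$X_k(t)=M_k^{-1}X(M_k^{1-m/2}t;x_k)$$
are trajectories of the objectives $M_k^{-m}f(M_k\,\cdot)$, which converge to $f_m$ in $C^2_{\rm loc}$. A subsequence converges locally to a nonzero trajectory $X_\infty$ of $f_m$, and $f_m$ satisfies (H).

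If $X_\infty$ were not stable at infinity, there would be $\nu+1$ variations with disjoint compact supports and negative second variation. They would remain negative for $X_k$ with $k$ large, which is impossible. So $X_\infty$ is fast, by Proposition 3.1. Now (3) gives $m\int t^3f_m(X_\infty)\,dt=4\int t^3f_m(X_\infty)\,dt$, contradicting $m>4$. ∎

**Corollary 6.5.** *Let $f$ be a convex polynomial on $\mathbb R^2$ that satisfies (H) and has positive definite leading form. Then $E_3(f)$ is either negligible or all of $\mathbb R^2$. The latter occurs exactly when $f=c\|x\|^4$, or $f=c_1x_1^4+c_2x_2^4$ in some orthonormal coordinates.*

*Proof.* If $E_3(f)$ is not negligible, then $f=F$. If $F$ is not radial, there is an orthonormal pair $u,v$ with $\nabla^2F(u)v=0$. We have $\langle\nabla^2F(v)u,u\rangle=\langle\nabla^2F(u)v,v\rangle=0$, so convexity also gives $\nabla^2F(v)u=0$. All mixed coefficients of $F$ in the basis $u,v$ therefore vanish. The converse follows from Proposition 7.1. ∎

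## 7 Exceptional Objectives and Semilinear Elliptic PDEs

### 7.1 Examples

**Proposition 7.1.** *Each of the following convex quartic forms satisfies $E_3(F)=\mathbb R^n$:*

1. *$\frac14\sum_ic_i\|x_i\|^4$, where $c_i>0$ and the $x_i$ are the components of $x$ in an orthogonal decomposition;*
2. *$\frac14\operatorname{tr}\big((x^\top x)^2\big)$, on the space of real matrices of a given size;*
3. *$\frac14\big(\|x\|^4+\sum_{i=0}^l\langle P_ix,x\rangle^2\big)$, where the $P_i$ are symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$.*

*Proof.* It suffices to write each $x$ as $\sum_i\xi_ie_i$, with orthonormal vectors $e_i$ depending on $x$, such that
$$\nabla F\Big(\sum_iy_ie_i\Big)=\sum_ic_iy_i^3e_i\quad\text{for all }y,\qquad c_i>0 .$$
The trajectory is then $X(t)=\sum_i\xi_i(1+c_i\xi_i^2t^2/8)^{-1}e_i$. It is fast, so Proposition 3.1 applies. In case 1 the decomposition is immediate. In case 2 it is the singular value decomposition, since $\nabla F(x)=xx^\top x$.

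In case 3, let $P$ range over the combinations $\sum_i\lambda_iP_i$ with $\|\lambda\|=1$. Each such $P$ satisfies $P^2=I$. Write $x=x_++x_-$ for the decomposition into its eigenspaces. Then $F=\frac12\max_P(\|x_+\|^4+\|x_-\|^4)$, so $F$ is convex.

Given $x$, choose $P$ so that $\sum_i\langle P_ix,x\rangle P_i$ is a multiple of $P$. Let $e_\pm$ be the directions of $x_\pm$, omitting a zero component. Any combination $P'$ orthogonal to $P$ anticommutes with $P$ and satisfies $\langle P'x,x\rangle=0$. Its quadratic form therefore vanishes on the span of $e_\pm$. For $y=y_+e_++y_-e_-$ we obtain
$$\nabla F(y)=\|y\|^2y+\langle Py,y\rangle Py=2y_+^3e_++2y_-^3e_- .\qquad∎$$

Up to a multiple of $\|x\|^4$ and a constant factor, the forms in case 3 are the isoparametric quartics of Ferus et al. (1981). A complete list of exceptional objectives must therefore include this family. Whether every exceptional objective admits a decomposition as in the proof above remains open.

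### 7.2 Radial Solutions and Elliptic Stability

Let $d=r+1$ be an integer. A radial solution of $\Delta U+\nabla f(U)=0$ in $\mathbb R^d$ that is stable outside a compact set gives a trajectory that is stable at infinity. For $5\le d\le10$, Theorem 5.1 and Proposition 3.1 show that the central values $U(0)$ of such solutions form a null set, for every potential satisfying (H).

Dimension ten is the threshold of Joseph and Lundgren (1973), and it corresponds to the damping $r=9$. The lower endpoint has a different origin. An analytic convex function with a degenerate minimum of the required kind vanishes to order at least four, and the Sobolev exponent $2d/(d-2)$ is less than four once $d>4$. Among the dampings $3\le r\le9$, only Nesterov's value $r=3$ allows small bubbles, and so only this value admits exceptional objectives.

## A Additional Proofs

*Proof of Lemma 6.2.* We allow complex $p,q,\mu$ of norm less than $2\delta$, and complex $L$ with large real part and $|\operatorname{Im}L|<1$. The product $\langle\cdot,\cdot\rangle$ and the action are extended holomorphically. Integrals over $[0,L]$ are taken along the segment. Write $g=f^{\mu e^{-s}}$, suppressing the dependence on $s$.

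**Half-line solutions.** For small $u$, the equation
$$A(s)=ue^{-s}-\int_0^\infty\sinh\tau\;\nabla f^{\mu e^{-s-\tau}}(A(s+\tau))\,d\tau$$
is a contraction on holomorphic functions in $\operatorname{Re}s>-1$, with the norm $\sup\|e^sA(s)\|$. Its solution solves (6) and satisfies
$$A=e^{-s}(u+O(e^{-2s})),\qquad A'=-e^{-s}(u+O(e^{-2s})).$$
The map $u\mapsto A(0)$ fixes $0$ and is biholomorphic near it. Its inverse is $a(p,\mu)$.

The difference $\psi$ of two small solutions with the same Dirichlet data satisfies $-\psi''+\psi=O(\delta^2\|\psi\|)$. The Dirichlet Green's function of $-d^2/ds^2+1$ is bounded by $Ce^{-|s-s'|}$, so $\psi=0$. This proves part 1.

In the same way, with $\nu=\mu\epsilon$, we solve
$$\widetilde B(\sigma)=\tilde ve^{\sigma}-\int_0^\infty\sinh\tau\;\nabla f^{\nu e^{\tau-\sigma}}(\widetilde B(\sigma-\tau))\,d\tau$$
in $\operatorname{Re}\sigma<1$, and we prescribe $\widetilde B(0)=q$. The cubic bound on the nonlinearity still holds, because $\nu e^{-\sigma}\widetilde B(\sigma)$ is small. The solution is holomorphic in $(q,\nu)$. For $\nu=0$ the equation is reversible, so $\tilde v=a(q,0)+O(\epsilon)=v+O(\epsilon)$. The function $B(s)=\widetilde B(s-L)$ solves (6) and satisfies
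$$B,\ B'=e^{s-L}\big(\tilde v+O(e^{2(s-L)})\big).$$

**The solution on $[0,L]$.** The bound on the Green's function gives, by contraction, a unique small solution $z$ with the prescribed boundary values. It is holomorphic in all parameters, as one sees by writing $s=L\xi$ with $\xi\in[0,1]$.

Put $\phi=z-A-B$ and $\chi(s)=|e^{-s}|+|e^{s-L}|$. The boundary values of $\phi$ are $-B(0)$ and $-A(L)$, both of which are $O(\epsilon)$. Moreover,
$$\nabla g(A+B)-\nabla g(A)-\nabla g(B)=O\big(\|A\|\,\|B\|\,(\|A\|+\|B\|)\big)=O(\epsilon\chi).$$
Thus $-\phi''+\phi=O(\delta^2\|\phi\|)+O(\epsilon\chi)$. By Young's convolution inequality, $\phi$ and $\phi'$ are $O(\epsilon)$ in both $L^2$ and $L^\infty$. This gives (8).

**Expansion of the action.** Taylor's formula and an integration by parts give
$$S=\mathcal A[A+B]+\big[\langle A'+B',\phi\rangle\big]_0^L+O(\epsilon^2).$$
Using the equation for $A$, we also have
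$$\mathcal A[A+B]=\mathcal A[A]+\mathcal A[B]+\big[\langle A',B\rangle\big]_0^L-\int_0^L\langle\nabla g(B),A\rangle\,ds-\int_0^L\Theta\,ds,$$
where
$$\Theta=g(A+B)-g(A)-g(B)-\langle\nabla g(A),B\rangle-\langle\nabla g(B),A\rangle .$$

Every term other than $\int\Theta$ has the form $h_0+\epsilon h_1+O(\epsilon^2)$, with $h_0,h_1$ holomorphic in $(p,q,\mu)$:

- The actions of $A$ and $B$ differ by $O(\epsilon^2)$ from their actions on the half-lines. These are holomorphic in $(p,\mu)$ and in $(q,\mu\epsilon)$ respectively.
- The boundary terms have this form because $A(L),-A'(L)=\epsilon u+O(\epsilon^2)$ and $B(0),B'(0)=\epsilon v+O(\epsilon^2)$.
- The remaining integral satisfies
$$\int_0^L\langle\nabla g(B),A\rangle\,ds=\epsilon\Big\langle u,\int_{-\infty}^0e^{-\sigma}\nabla f^{\nu e^{-\sigma}}(\widetilde B(\sigma))\,d\sigma\Big\rangle+O(\epsilon^3L),$$
and the integral on the right is holomorphic in $(q,\nu)$.

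Finally, $\Theta$ consists of the terms in the power series of $g(A+B)$ that have degree at least two in both $A$ and $B$. Hence
$$\Theta=\tfrac12\langle\nabla^2F(A)B,B\rangle+O(\epsilon^2\chi)=\tfrac12\epsilon^2\langle\nabla^2F(u)v,v\rangle+O(\epsilon^2\chi).$$
Since $\int\chi\,|ds|=O(1)$, integration gives (7). The remainder in (7) is holomorphic in $(p,q,\mu,L)$, so Cauchy's estimates give the stated bounds on its derivatives. ∎
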